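\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Et}{\E_\theta}
\newcommand{\Vart}{\operatorname{Var}_\theta}
\newcommand{\Covt}{\operatorname{Cov}_\theta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title[A short proof of a central limit theorem for Hawkes processes]
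{Central limit theorem for a partially observed system of Hawkes processes: a short proof in the subcritical case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multivariate Hawkes processes, interaction graph, cluster representation, cumulants}

\begin{abstract}
We study $N$ Hawkes processes with a subcritical mean-field interaction along a Bernoulli($p$) graph, of which only $K$ are observed. Liu, Xu and Zhang stated a central limit theorem, with three regimes, for an estimator of $p$ in this model. We give a short, self-contained proof. With high probability the observed data coincide with those of a stationary Poisson cluster process, and one cumulant bound, uniform in $N$, then handles both quadratic statistics from which the estimator is built. Two hypotheses turn out to be unnecessary. The proof also shows that the statement has to be corrected: two of the three limiting variances must be multiplied by $2$ and $5/3$ respectively, and at $p=1$ a truncation must be removed from the estimator.
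\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Hawkes processes \cite{H} describe events that trigger further events, such as the spikes of neurons or the messages in a social network. When the number $N$ of components is fixed, one can hope to estimate every interaction from a long record. When $N$ grows with the observation time, it is more realistic to estimate a summary of the interaction graph.

Delattre and Fournier \cite{DF} did so for a directed Erd\H{o}s--R\'enyi graph, whose density $p$ they recover from three empirical moments. Liu \cite{L} adapted their estimator to the case where only $K\le N$ components are seen. Its asymptotic normality was first addressed in the preprint \cite{L2}, whose subcritical part was revised by Liu, Xu and Zhang \cite{LXZ}. These two papers, the only treatments we know of, follow the same route. Each of the two quadratic statistics is split into many terms, and its leading term is approximated by a martingale, to which a functional limit theorem is applied. In \cite{LXZ} this takes about fifty pages, in addition to the estimates imported from \cite{DF,L}.

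We use instead the cluster representation of Hawkes and Oakes \cite{HO} and the method of cumulants of Leonov and Shiryaev \cite{LS} and Brillinger \cite{Br}. In fixed dimension this combination is known. Jovanovi\'c, Hertz and Rotter \cite{JHR} computed the cumulants of Hawkes processes from their clusters. Tang, Kresin, Baeumer and Wang \cite{TKBW}, whose method is the closest to ours, deduced a central limit theorem for quadratic spectral statistics, with constants that depend on the dimension. What we need is a cumulant bound that is uniform in $N$ and treats time and individuals alike.

\subsection{Setting}
Let $p\in(0,1]$, $\mu>0$, and let $\phi:[0,\infty)\to[0,\infty)$ be measurable. Let $\theta=(\theta_{ij})_{i,j\le N}$ have i.i.d.\ Bernoulli($p$) entries, and let $\Pi^1,\dots,\Pi^N$ be independent Poisson measures on $[0,\infty)^2$ with Lebesgue intensity, independent of $\theta$. The counting processes $Z^1,\dots,Z^N$ solve
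\begin{equation}\label{system}
Z^i_t=\int_0^t\!\!\int_0^\infty\one_{\{z\le\lambda^i_s\}}\Pi^i(ds,dz),\qquad
\lambda^i_t=\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_0^{t-}\phi(t-s)\,dZ^j_s .
\end{equation}
For locally integrable $\phi$ the solution exists and is unique \cite[Proposition 1]{DF}.

\subsection{Assumptions}
Put $\Lambda=\int_0^\infty\phi(s)ds$. Throughout the paper we suppose that, for some $q>3$,
\begin{equation}\label{Hq}\tag{$H$}
0<\Lambda p<1\qquad\text{and}\qquad\int_0^\infty s^q\phi(s)\,ds<\infty .
\end{equation}

\subsection{Model}\label{model}
We view a jump of $Z^j$ at time $s$ as a point $(j,s)$ of \emph{type} $j$. Given $\theta$, consider the following population. Immigrants of each type arrive according to independent Poisson processes of rate $\mu$. Independently of everything else, each point $(j,s)$, immigrant or not, has children of each type $i$ at the times $s'>s$ of a Poisson process of intensity $N^{-1}\theta_{ij}\phi(s'-s)ds'$.

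The cluster representation (\cite{HO}; see \cite[Example 8.3(c)]{DVJ} for several types) says that the immigrants arriving after time $0$, together with all their descendants, have the law of the jumps of \eqref{system}. Indeed, adding up the birth rates gives the intensity in \eqref{system}, and the intensity determines the law.

\subsection{Main goal}
We prove \cite[Theorem 2.1]{LXZ} in all three of its regimes, with the corrections explained in Remark \ref{compare}. No estimate from \cite{DF,L,L2,LXZ} is assumed. Besides the cluster representation, we use only textbook tools: Hoeffding's inequality, nets of the sphere, Lyapunov's theorem, the method of moments, and the cumulant formulas \eqref{campbell} and \eqref{LSf}.

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$. Conditional expectation, variance and covariance given $\theta$ are $\Et$, $\Vart$ and $\Covt$. Joint cumulants are denoted by $\kappa$, or by $\kappa_\theta$ given $\theta$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the associated operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Constants $C$ depend only on $p,\mu,\phi,q$, and constants $C_k$ also on $k$. Limits, and the symbols $\OP$ and $\oP$, refer to a sequence of triples $(N,K,t)$ with $K\le N$.

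\section{Main result}

\subsection{Main result}
We recall the estimator of \cite{L}. Set
$$
n=2\lfloor t^{1-4/(q+1)}\rfloor,\qquad\Delta=t/n,\qquad\bar Z_s=\frac1K\sum_{i=1}^KZ^i_s .
$$
The first two statistics are
$$
\e=\frac{\bar Z_{2t}-\bar Z_t}t,\qquad
\cV=\frac NK\sum_{i=1}^K\Big(\frac{Z^i_{2t}-Z^i_t}t-\e\Big)^2-\frac Nt\,\e ,
$$
and the third is
$$
\cX=2\cZ_{2\Delta}-\cZ_\Delta-\frac{N-K}K\,\e,\quad\text{where}\quad
\cZ_h=\frac Nt\sum_{b=1}^{t/h}\big(\bar Z_{t+bh}-\bar Z_{t+(b-1)h}-h\e\big)^2 .
$$
Let
$$
\Psi(u,v,w)=\frac{f^2}{v+f^2},\qquad f=u\big(1-\sqrt{u/w}\big),
$$
on the open set where $u$, $w$ and $v+f^2$ are positive, and let $\Psi=0$ elsewhere. Put
$$
\tilde p=\Psi(\e,\cV,\cX),\qquad\hat p=\tilde p\,\one_{\{\cV>0\}} .
$$
Then $\hat p$ is the estimator $\hat p_{N,K,t}$ of \cite{LXZ}. Three rates compete:
$$
r_1=\frac1{\sqrt K},\qquad r_2=\frac N{t\sqrt K},\qquad r_3=\frac NK\sqrt{\frac\Delta t},\qquad r=r_1+r_2+r_3 .
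$$

\begin{theorem}\label{main}
Assume \eqref{Hq} and $p<1$. Let $(N,K,t)\to(\infty,\infty,\infty)$ with $r\to0$.

(i) If $r_1/(r_2+r_3)\to\infty$, then
$$
\sqrt K\,(\hat p-p)\tod\cN\big(0,\,2p^2(1-p)^2\big).
$$

(ii) If $r_2/(r_1+r_3)\to\infty$, then
$$
\frac{t\sqrt K}N\,(\hat p-p)\tod\cN\Big(0,\frac{2(1-\Lambda p)^2}{\mu^2\Lambda^4}\Big).
$$

(iii) If $r_3/(r_1+r_2)\to\infty$ and $K/N\to\gamma\in[0,1]$, then
$$
\frac KN\sqrt{\frac t\Delta}\,(\hat p-p)\tod
\cN\Big(0,\frac{10(1-p)^2}{\Lambda^2}\big((1-\gamma)(1-\Lambda p)^3+\gamma(1-\Lambda p)\big)^2\Big).
$$
\end{theorem}

At the endpoint $p=1$ the truncation matters.

\begin{prop}\label{pone}
Assume \eqref{Hq} and $p=1$. Let $(N,K,t)\to(\infty,\infty,\infty)$ with $r\to0$. Then (i)--(iii) hold with $\tilde p$ in place of $\hat p$, whereas $\PP(\hat p=0)\to1/2$.
\end{prop}

\begin{remark}\label{compare}
Theorem 2.1 of \cite{LXZ} also assumes $\int\phi^2<\infty$ and $Ne^{-cK}\to0$ for a certain $c>0$. We need neither. Its conclusion differs from ours at three points, at which it cannot hold as printed.

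(a) In (i) it gives the variance $p^2(1-p)^2$. The factor $2$ is lost in the last display of \cite[Appendix B.4]{LXZ}. The sum there runs over ordered pairs $j\ne j'$, so each product occurs twice and the variance is $2(1-1/N)p^2(1-p)^2$.

(b) In (iii) it has $6$ in place of $10$. The computation in \cite[Section 6.3]{LXZ} identifies a sum over blocks of length $2\Delta$ in $(t,2t]$ with a sum over blocks of length $\Delta$ in $(t/2,t]$, and these are different. To see the value $10$, take independent standard Gaussian variables $Y_1,Y_2$. Then $2(Y_1+Y_2)^2-Y_1^2-Y_2^2=Y_1^2+Y_2^2+4Y_1Y_2$ has variance $20$, that is, $10$ per block.

(c) It includes $p=1$, where $\hat p$ is not consistent by Proposition \ref{pone}.

The confidence intervals of \cite{LXZ} should be widened according to (a) and (b). All three regimes occur: for $q=7$ and $K=N$, take $t=N^3$, $t=N^{3/5}$ and $t=N$ respectively.
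\end{remark}

\subsection{Heuristics for the proof}
As in \cite{DF,L,LXZ}, we separate the randomness of the graph from that of the jumps, and we finish with the delta method. The steps in between rest on three observations.

First, $r_2\to0$ forces $K\ll t^2$. If immigration is switched on at time $-\infty$ rather than $0$, the mean number of extra points in the window $[K]\times(t,2t]$ is $O(Kt^{1-q})$, which tends to $0$. We may therefore take the process to be stationary, and no term coming from the initial condition ever appears.

Second, $\cV$ and $\cX$ are statistics of the same kind. Cut the window into $K$ rows, one for each individual, or into $n$ columns of duration $\Delta$. Up to linear terms, $\cV$ is a quadratic form in the row counts and $\cX$ is a quadratic form in the column counts. One lemma gives the normal limit of both.

Third, the centered interaction matrix has norm $O(N^{-1/2})$. This reduces the effect of the graph to the empirical variance of $K$ independent binomial degrees.

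\subsection{Plan of the paper}
Section \ref{prelim} introduces the stationary process and the lemma on quadratic forms. Section \ref{matrix} deals with the graph. Sections \ref{rows} and \ref{columns} treat the rows and the columns, and Section \ref{final} concludes. Two lemmas of Section \ref{prelim} are proved in the appendices. From now on \eqref{Hq} holds, $p\in(0,1]$, and $(N,K,t)\to(\infty,\infty,\infty)$ with $r\to0$.

\section{Preliminaries}\label{prelim}

\subsection{Some notations}
Put $\rho=\Lambda p$, $\beta=1/(1-\rho)$, $a=(1+\rho)/2<1$ and
$$
u_*=\mu\beta,\qquad v_*=u_*^2\Lambda^2p(1-p),\qquad w_*=\mu\beta^3 .
$$
For $m\le N$, let $\one_m\in\R^N$ be the indicator of $[m]$, write $\one=\one_N$, and let $\av x_m=m^{-1}\sum_{i\le m}x_i$. The inner product of two vectors is $x\cdot y$, and $xy$ is their coordinatewise product. Define the matrices
$$
B_{ij}=\frac\Lambda N\theta_{ij},\qquad W_{ij}=\frac\Lambda N(\theta_{ij}-p),\qquad\text{so that}\qquad B=\frac\rho N\one\one^T+W .
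$$
Let $\Omega_N$ be the event that $\|W\|\le4\Lambda N^{-1/2}$ and that all row and column sums of $B$ lie within $N^{-1/4}$ of $\rho$.

\begin{lemma}\label{good}
We have $\PP(\Omega_N)\to1$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, the condition on the sums fails with probability at most $4N\exp(-2\sqrt N/\Lambda^2)$. For the norm we use the usual net argument \cite[Sections 4.2 and 4.4]{V}. The unit sphere has a $1/4$-net with at most $9^N$ points, and $\|W\|\le2\max x\cdot Wy$ over $x,y$ in this net. Hoeffding's inequality gives $\PP(x\cdot Wy>2\Lambda N^{-1/2})\le e^{-8N}$ for each pair, and $81^Ne^{-8N}\to0$.
\end{proof}

We take $N$ so large that $N^{-1/4}\le\min(\rho,a-\rho)$. On $\Omega_N$, the row and column sums of $B$ are then at most $a$, and we set
$$
Q=(I-B)^{-1}=\sum_{h\ge0}B^h,\qquad\ell=Q\one,\qquad Q(S,j)=\sum_{i\in S}Q_{ij},\qquad\ell(S)=\sum_{i\in S}\ell_i
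$$
for $S\subset[N]$. The row sums of $B^h$ lie between $(\rho-N^{-1/4})^h$ and $(\rho+N^{-1/4})^h$. Moreover $Q-I=QB$ and $0\le B_{ij}\le\Lambda/N$. Hence
\begin{equation}\label{Qbound}
1\le\ell_i\le C,\qquad|\ell_i-\beta|\le CN^{-1/4},\qquad0\le Q_{ij}-\one_{\{i=j\}}\le C/N .
\end{equation}

Bounds involving $C$ or $O(\cdot)$ are understood to hold uniformly on $\Omega_N$. By Lemma \ref{good}, the values taken outside $\Omega_N$ have no effect on statements in probability or in law. Also, a conditional limit law given $\theta$ that is the same along every deterministic sequence of graphs in $\Omega_N$ holds unconditionally. To see this, fix a bounded continuous test function and choose the worst graph at each step.

\subsection{An auxiliary stationary process}
Fix $\theta\in\Omega_N$. In the population of Section \ref{model}, let $F_j$ be the counting measure of the \emph{cluster} formed by a point $(j,0)$ and all its descendants. For $S\subset[N]$ and $\tau>0$, put
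$$
T_j(S)=F_j(S\times[0,\infty)),\qquad T_j=T_j([N]),\qquad L_j(S,\tau)=F_j(S\times(\tau,\infty)).
$$
The following lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{cluster}
For all $S\subset[N]$, $k\ge0$ and $\tau>0$,

(i) $\sum_j\Et[T_j(S)T_j^k]\le C_k|S|$;

(ii) $\sum_j\Et[T_j(S)]=\ell(S)$ and $\sum_j\Et[L_j(S,\tau)]\le C|S|\tau^{-q}$;

(iii) $\sum_j\Et[T_j(S)^2]=\sum_j\ell_jQ(S,j)^2$.
\end{lemma}

Let the immigrants arrive on the whole real line, and let $\Xi$ be the counting measure of the resulting population on $[N]\times\R$. We realize $Z$ as the part of $\Xi$ that comes from immigrants arriving after time $0$. The immigrants, marked with their clusters, form a Poisson process. By Campbell's theorem \cite[Section 3.2]{K}, the joint cumulant of several sums over a Poisson process is the integral of the product of the summands. Thus, for bounded sets $D_1,\dots,D_k$,
\begin{equation}\label{campbell}
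\kappa_\theta\big(\Xi(D_1),\dots,\Xi(D_k)\big)=\mu\sum_{j=1}^N\int_\R\Et\Big[\prod_{l=1}^kF_j(D_l-s)\Big]ds\ \ge0,
\end{equation}
where $D-s$ is $D$ shifted in time.

\begin{lemma}\label{stat}
Let $S\subset[N]$ and let $J$ be a bounded interval of length $|J|$.

(i) We have $\Et[\Xi(S\times J)]=\mu\ell(S)|J|$. For $k\ge2$ and disjoint bounded sets $D_1,\dots,D_m$,
$$
\sum_{i_2,\dots,i_k=1}^m\kappa_\theta\big(\Xi(S\times J),\Xi(D_{i_2}),\dots,\Xi(D_{i_k})\big)\le C_k|S||J| .
$$

(ii) There is a measure $\Gamma_S$ on $[0,\infty)$, not depending on $J$, such that
$$
\Vart\Xi(S\times J)=\int(|J|-\tau)_+\,\Gamma_S(d\tau).
$$
Its total mass is $\mu\sum_j\ell_jQ(S,j)^2$, and
$$
\Gamma_S(\{0\})\ge\mu\ell(S),\qquad\Gamma_S((\tau,\infty))\le C|S|\tau^{-q/2}.
$$

(iii) With probability tending to $1$, $Z$ and $\Xi$ have the same points in $[K]\times(t,2t]$.
\end{lemma}

\begin{proof}
(i) In \eqref{campbell}, use $\int F_j(S\times(J-s))ds=|J|T_j(S)$ and $\sum_iF_j(D_i-s)\le T_j$, and apply Lemma \ref{cluster}(i)--(ii). This also shows that the integrals in \eqref{campbell} are finite.

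(ii) Let $\Gamma_S(A)$ be $\mu$ times the sum over $j$ of the mean number of ordered pairs of points of $F_j$, possibly equal, whose types are in $S$ and whose distance in time is in $A$. Two times at distance $\tau$ both lie in $J-s$ for a set of $s$ of measure $(|J|-\tau)_+$, so \eqref{campbell} gives the variance. The total mass comes from Lemma \ref{cluster}(iii), and the atom from the pairs of equal points. In a pair at distance more than $\tau$, one point is born after time $\tau$. So there are at most $2L_j(S,\tau)T_j$ such pairs. Since $L_j(S,\tau)\le T_j(S)$, the Cauchy--Schwarz inequality yields
$$
\Gamma_S((\tau,\infty))\le2\mu\Big(\sum_j\Et[L_j(S,\tau)]\Big)^{1/2}\Big(\sum_j\Et[T_j(S)T_j^2]\Big)^{1/2}\le C|S|\tau^{-q/2}.
$$

(iii) Given $\theta\in\Omega_N$, the mean number of points in the window that descend from immigrants arriving before time $0$ is at most
$$
\mu\int_0^\infty\sum_j\Et[L_j([K],t+s)]\,ds\le CKt^{1-q}.
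$$
This tends to $0$, because $q>3$ and $Kt^{-2}\le r_2^2$.
\end{proof}

The three statistics depend only on the points in $[K]\times(t,2t]$. By (iii), \emph{we may and do compute them from $\Xi$ instead of $Z$}.

\subsection{Quadratic forms}
The next lemma is a version of a classical argument from time series analysis \cite{Br}. Its proof is in Appendix \ref{appB}.

\begin{lemma}\label{quad}
Consider a sequence of centered random vectors $X\in\R^m$, $m\to\infty$, with finite moments and covariance matrices $\Sigma$. Suppose that
$$
\chi_k:=\max_{i_1}\sum_{i_2,\dots,i_k}|\kappa(X_{i_1},\dots,X_{i_k})|
$$
stays bounded for each $k\ge2$, that $\chi_4\to0$, and that $\|\Sigma-I\|_F^2=o(m)$. Let $M$ be deterministic symmetric matrices such that $\max_i\sum_j|M_{ij}|$ stays bounded and $m^{-1}\tr M^2\to\nu$. Then
$$
m^{-1/2}\big(X\cdot MX-\E[X\cdot MX]\big)\tod\cN(0,2\nu).
$$
\end{lemma}

\section{Limit theorems for the random matrix}\label{matrix}

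Let $P$ be the orthogonal projection of $\R^N$ given by $(Px)_i=(x_i-\av x_K)\one_{\{i\le K\}}$. Let $c_j=Q([K],j)$ and $\sigma^2=\mu K^{-1}\sum_j\ell_jc_j^2$. Following \cite{DF,L}, we shall compare $\e$, $\cV$ and $\cX$ with
$$
\e_\infty=\mu\av\ell_K,\qquad\cV_\infty=\mu^2\frac NK\|P\ell\|^2,\qquad\cX_\infty=\frac NK\sigma^2-\frac{N-K}K\e_\infty ,
$$
which depend only on the graph. Write $c=\one_K+\frac KNg$. By \eqref{Qbound}, we have $0\le g_j\le C$ and $\mu\le\sigma^2\le C$.

\subsection{First estimator}
Call a random vector $x\in\R^N$ \emph{flat at level} $x_*$, a possibly random number, if $|x_*|+\max_i|x_i|=\OP(1)$ and, for both $m=K$ and $m=N$,
$$
\av{x-x_*\one}_m=\OP(1/K),\qquad\av{(x-x_*\one)^2}_m=\OP(1/K).
$$
The level may be changed by $\OP(1/K)$. If $x$ and $y$ are flat, then $xy$ is flat at level $x_*y_*$, by the Cauchy--Schwarz inequality and the identity
$$
x_iy_i-x_*y_*=x_*(y_i-y_*)+y_*(x_i-x_*)+(x_i-x_*)(y_i-y_*).
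$$

\begin{lemma}\label{flat}
The vectors $\ell$ and $g$ are flat at levels $\beta$ and $\rho\beta$. In particular $\e_\infty=u_*+\OP(1/K)$.
\end{lemma}

\begin{proof}
We have $\ell=\one+B\ell$, $c=\one_K+B^Tc$ and $\av c_N=\frac KN\av\ell_K$. With $\alpha=1+\rho\av\ell_N$, this gives
\begin{equation}\label{fixed}
\ell=\alpha\one+W\ell,\qquad g=\rho\av\ell_K\one+\tfrac NKW^T\one_K+W^Tg .
\end{equation}
Both equations have the form $x=x_*\one+\zeta+Vx$. Here $x_*$ and the $x_i$ are bounded, $V\in\{W,W^T\}$, and $\zeta$ has independent centered coordinates of variance at most $\Lambda^2/K$. Let $m\in\{K,N\}$. Since $\|Vx\|\le C$,
$$
\sum_{i\le m}(x_i-x_*)^2\le2\sum_{i\le m}\zeta_i^2+C=\OP(m/K).
$$
Next,
$$
\sum_{i\le m}(x_i-x_*)=\one_m\cdot\zeta+x_*\,\one_m\cdot V\one+\one_m\cdot V(x-x_*\one).
$$
The variables $\one_m\cdot\zeta$ and $\one_m\cdot V\one$ are centered, with variances at most $\Lambda^2m/K$ and $\Lambda^2m/N$. The last term is bounded by $C\sqrt{m/N}\,\|x-x_*\one\|=\OP(\sqrt{m/K})$. So the sum is $\OP(\sqrt{m/K})$, hence $\OP(m/K)$, and $x$ is flat at level $x_*$.

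Applied to $\ell$, this gives $\alpha=1+\rho\alpha+\OP(1/K)$, that is,
\begin{equation}\label{alpha}
\alpha=\beta+\OP(1/K).
\end{equation}
The level of $g$ is then $\rho\av\ell_K=\rho\beta+\OP(1/K)$.
\end{proof}

\subsection{Second estimator}

\begin{theorem}\label{Vinf}
We have $\cV_\infty=v_*+u_*^2\Lambda^2r_1G_1+\OP(1/K)$, where $G_1\tod\cN(0,2p^2(1-p)^2)$.
\end{theorem}

\begin{proof}
Let $\xi=W\one$. Iterating \eqref{fixed} gives $\ell=\alpha(\one+\xi+W\xi)+W^3\ell$. On $\Omega_N$ we have $\|\xi\|\le C$, $\|W\xi\|\le CN^{-1/2}$ and $\|W^3\ell\|\le C/N$. As $P\one=0$,
$$
\|P\ell\|^2=\alpha^2\|P\xi\|^2+2\alpha^2\,P\xi\cdot W\xi+O(1/N).
$$

To bound the middle term we condition on $\xi$ alone, that is, on the row sums of $\theta$. The rows of $\theta$ are then indicators of independent uniform subsets of $[N]$ of prescribed sizes. In particular $\E[W_{ij}|\xi]=\xi_i/N$. A row of size $d$ has covariance matrix $\frac{d(N-d)}{N(N-1)}(I-\frac1N\one\one^T)$, whose norm is at most $1$. Therefore
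$$
\E[P\xi\cdot W\xi\,|\,\xi]=\av\xi_N\|P\xi\|^2,\qquad\operatorname{Var}(P\xi\cdot W\xi\,|\,\xi)\le\Lambda^2N^{-2}\|\xi\|^4 .
$$
We also have $\E[\av\xi_m^2]\le\Lambda^2/(Nm)$. Taking $m=N$ shows that $P\xi\cdot W\xi=\OP(1/N)$. Taking $m=K$ shows that $\|P\xi\|^2=\sum_{i\le K}\xi_i^2-K\av\xi_K^2=\sum_{i\le K}\xi_i^2+\OP(1/N)$. With \eqref{alpha}, we obtain
$$
\cV_\infty=u_*^2\Lambda^2\av\eta_K+\OP(1/K),\qquad\text{where}\quad\eta_i=\frac1N\Big(\sum_{j=1}^N(\theta_{ij}-p)\Big)^2 .
$$
The $\eta_i$ are i.i.d., with mean $p(1-p)$, variance $2p^2(1-p)^2+O(1/N)$ and, by Hoeffding's inequality, bounded fourth moment. Lyapunov's theorem applies to $G_1=\sqrt K(\av\eta_K-p(1-p))$ when $p<1$, and $G_1=0$ when $p=1$.
\end{proof}

\subsection{Third estimator}

\begin{lemma}\label{Xinf}
We have $\cX_\infty=w_*+\OP(1/K)$. If $K/N\to\gamma$, then $\sigma^2\to\mu((1-\gamma)\beta+\gamma\beta^3)$ in probability.
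\end{lemma}

\begin{proof}
Expand $c^2=(\one_K+\frac KNg)^2$ in the definition of $\sigma^2$. Since products of flat vectors are flat,
$$
\cX_\infty=\mu\big(\av\ell_K+2\av{\ell g}_K+\av{\ell g^2}_N\big)=\mu\beta(1+\rho\beta)^2+\OP(1/K),
$$
and $1+\rho\beta=\beta$. The second claim follows from $\sigma^2=(1-\frac KN)\e_\infty+\frac KN\cX_\infty$.
\end{proof}

\section{Limit theorems for the first and second estimators}\label{rows}

Put $\delta=\e-\e_\infty$. By Lemma \ref{stat}(i), $\Et[\delta]=0$ and $\Vart\delta\le C/(Kt)$. Thus
\begin{equation}\label{delta}
\delta=\OP\big((Kt)^{-1/2}\big).
\end{equation}

\begin{theorem}\label{Vthm}
We have $\cV-\cV_\infty=u_*r_2G_2+\sqrt{r_1r_2\cV_\infty}\,\OP(1)+\oP(r_2)$, where $G_2\tod\cN(0,2)$.
\end{theorem}

\begin{proof}
{\bf Step 1.} Fix graphs in $\Omega_N$ and consider the centered row counts
$$
X_i=\frac{\Xi(\{i\}\times(t,2t])-\mu\ell_it}{\sqrt{u_*t}},\qquad i\in[K].
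$$
Lemma \ref{stat}(i) gives $\chi_k\le C_kt^{1-k/2}$. By Lemma \ref{stat}(ii) and \eqref{Qbound},
$$
\mu\ell(S)\le t^{-1}\Vart\Xi(S\times(t,2t])\le\mu\sum_j\ell_jQ(S,j)^2\le\mu\ell(S)+C|S|^2/N .
$$
Applying this to sets with one or two elements, we get
\begin{equation}\label{covX}
\Sigma_{ij}=\Covt(X_i,X_j)=(\ell_i/\beta)\one_{\{i=j\}}+O(1/N).
\end{equation}
Hence $\|\Sigma-I\|_F^2\le CKN^{-1/2}+C=o(K)$. Lemma \ref{quad} with $M=I$ shows that
$$
G_2:=K^{-1/2}\big(\|X\|^2-\Et\|X\|^2\big)\tod\cN(0,2).
$$

{\bf Step 2.} Set $X_i=0$ for $i>K$. Expanding the square in the definition of $\cV$ gives
$$
\cV-\cV_\infty=\frac Nt\Big(\frac{u_*}K\|X\|^2-\e_\infty\Big)+\frac{2\mu N}K\sqrt{\frac{u_*}t}\;P\ell\cdot X-N\delta^2-\frac Nt\delta .
$$
By \eqref{covX}, the first term is $u_*r_2G_2+O(1/t)$, and $1/t\le r_2/\sqrt K$. The second term is centered given $\theta$. Since $\|\Sigma\|\le\chi_2\le C$, its conditional variance is at most $CN^2K^{-2}t^{-1}\|P\ell\|^2\le Cr_1r_2\cV_\infty$. By \eqref{delta}, the last two terms are $\OP(r_2/\sqrt K)$ and $\OP(r_2/\sqrt t)$.
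\end{proof}

\section{Limit theorem for the third estimator}\label{columns}

\begin{theorem}\label{Xthm}
We have $\cX-\cX_\infty=\sigma^2r_3G_3+\oP(r_3)$, where $G_3\tod\cN(0,10)$.
\end{theorem}

\begin{proof}
Note that $n$ is even and tends to infinity, and that $\Delta\ge t^{4/(q+1)}/2$. So $\Delta\to\infty$ and $n\Delta^{-q}=t\Delta^{-q-1}\to0$.

{\bf Step 1.} Fix graphs in $\Omega_N$ and consider the centered column counts
$$
Y_b=\frac{\Xi\big([K]\times(t+(b-1)\Delta,t+b\Delta]\big)-K\Delta\e_\infty}{\sigma\sqrt{K\Delta}},\qquad b\in[n].
$$
Lemma \ref{stat}(i) gives $\chi_k\le C_k(K\Delta)^{1-k/2}$. By Lemma \ref{stat}(ii), $\Gamma=\Gamma_{[K]}/(K\sigma^2)$ is a probability measure with $\Gamma((\tau,\infty))\le C\tau^{-q/2}$, and
\begin{equation}\label{varY}
\Vart(Y_{b+1}+\dots+Y_{b+h})=h\int\Big(1-\frac\tau{h\Delta}\Big)_+\Gamma(d\tau)\le h .
\end{equation}
Let $\Sigma$ be the conditional covariance matrix of $Y$. As $q/2>1$, the mean of $\Gamma$ is bounded, so $h=1$ gives $1-C/\Delta\le\Sigma_{bb}\le1$. Taking $h=n$, we see that the off-diagonal entries add up to at most $Cn/\Delta$. They are nonnegative by \eqref{campbell} and at most $1$. Thus $\|\Sigma-I\|_F^2\le Cn/\Delta=o(n)$.

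Let $M$ be block diagonal with $n/2$ blocks $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$, so that
$$
Y\cdot MY=2\sum_{b=1}^{n/2}(Y_{2b-1}+Y_{2b})^2-\sum_{b=1}^nY_b^2,\qquad\tr M^2=5n .
$$
Lemma \ref{quad} shows that $G_3:=n^{-1/2}(Y\cdot MY-\Et[Y\cdot MY])\tod\cN(0,10)$.

{\bf Step 2.} By \eqref{varY} with $h=2$ and $h=1$,
$$
\Et[Y\cdot MY]=n\int\Big[2\Big(1-\frac\tau{2\Delta}\Big)_+-\Big(1-\frac\tau\Delta\Big)_+\Big]\Gamma(d\tau).
$$
The integrand is the flat-top window of Politis and Romano \cite{PR}: it takes values in $[0,1]$ and equals $1$ on $[0,\Delta]$. Hence $\Et[Y\cdot MY]=n+O(n\Delta^{-q/2})=n+o(\sqrt n)$.

{\bf Step 3.} Let $\bar Y=n^{-1}\sum_bY_b$. By \eqref{varY}, $\Et[n\bar Y^2]\le1$. The $b$-th term squared in $\cZ_\Delta$ is $\sigma\sqrt{\Delta/K}\,(Y_b-\bar Y)$, and those in $\cZ_{2\Delta}$ are the sums of these terms in consecutive pairs. Since $r_3=N/(K\sqrt n)$,
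$$
2\cZ_{2\Delta}-\cZ_\Delta=\frac{N\sigma^2}{Kn}\big(Y\cdot MY-3n\bar Y^2\big)=\frac NK\sigma^2+\sigma^2r_3G_3+\oP(r_3).
$$
It remains to subtract $\frac{N-K}K(\e_\infty+\delta)$ and to note that $\frac NK\delta=\OP(r_3/\sqrt{K\Delta})$ by \eqref{delta}.
\end{proof}

\section{Proof of the main result}\label{final}

\begin{proof}[Proof of Theorem \ref{main} and Proposition \ref{pone}]
Lemma \ref{flat} with \eqref{delta}, Theorems \ref{Vinf} and \ref{Vthm}, and Lemma \ref{Xinf} with Theorem \ref{Xthm} give respectively
\begin{align*}
\e-u_*&=\oP(r),\\
\cV-v_*&=u_*^2\Lambda^2r_1G_1+u_*r_2G_2+\OP(\sqrt{r_1r_2})+\oP(r),\\
\cX-w_*&=\sigma^2r_3G_3+\oP(r).
\end{align*}
All three differences are $\OP(r)$. At $(u_*,v_*,w_*)$ we have $f=u_*\Lambda p$ and $v+f^2=u_*^2\Lambda^2p>0$. So $\Psi$ is smooth near this point, and at this point
$$
\Psi=p,\qquad\partial_v\Psi=-\frac1{u_*^2\Lambda^2},\qquad
\partial_w\Psi=\frac{2p(1-p)}f\cdot\frac12\Big(\frac{u_*}{w_*}\Big)^{3/2}=\frac{1-p}{\mu\Lambda\beta^4}.
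$$
By Taylor's formula,
\begin{equation}\label{expansion}
\tilde p-p=-r_1G_1-\frac{1-\Lambda p}{\mu\Lambda^2}\,r_2G_2+\frac{(1-p)\sigma^2}{\mu\Lambda\beta^4}\,r_3G_3+\OP(\sqrt{r_1r_2})+\oP(r).
\end{equation}
In each regime, one rate $r_j$ is equivalent to $r$ and the other two are $o(r)$, so that $\sqrt{r_1r_2}=o(r)$. After division by $r_j$, only the term containing $G_j$ survives. The limiting variances of $G_1,G_2,G_3$ are $2p^2(1-p)^2$, $2$ and $10$. In regime (iii), Lemma \ref{Xinf} gives moreover
$$
\frac{\sigma^2}{\mu\beta^4}\longrightarrow(1-\gamma)(1-\Lambda p)^3+\gamma(1-\Lambda p)\quad\text{in probability}.
$$
By Slutsky's lemma, (i)--(iii) hold for $\tilde p$, for every $p\in(0,1]$.

If $p<1$, then $v_*>0$ and $\PP(\hat p=\tilde p)\to1$, which proves the theorem. If $p=1$, then $\ell=\beta\one$ and $\cV_\infty=0$. Theorem \ref{Vthm} gives $\cV/(u_*r_2)\tod\cN(0,2)$, whence $\PP(\cV\le0)\to1/2$. Since $\tilde p\to1$ in probability by \eqref{expansion}, we conclude that $\PP(\hat p=0)\to1/2$.
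\end{proof}

\appendix

\section{Proof of Lemma \ref{cluster}}\label{appA}

The root of $F_j$ has independent Poisson($B_{ij}$) numbers of children of types $i\in[N]$. Each child is born after an independent delay of density $\phi/\Lambda$ and starts an independent cluster.

\subsection{Proof of (i)}
We use the generating function recursion of a branching process; see \cite{Le} for general exponential moment bounds in this setting. Fix $z\in(1,1/a)$. Then $\omega=\log z-a(z-1)$ is positive. Let $T^h_j(S)$ and $T^h_j$ count only the generations $0,\dots,h-1$, and put $\psi^h_j(x)=\Et\exp(\omega T^h_j+xT^h_j(S))$. Then $\psi^0_j=1$ and
$$
\psi^{h+1}_j(x)=\exp\Big(\omega+x\one_{\{j\in S\}}+\sum_iB_{ij}\big(\psi^h_i(x)-1\big)\Big),
$$
so all these functions are finite and smooth. The column sums of $B$ are at most $a$, and $e^{\omega+a(z-1)}=z$. By induction, $\psi^h_j(0)\le z$. Differentiating at $0$, we find that $H^h_j=\Et[T^h_j(S)e^{\omega T^h_j}]$ satisfies
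$$
H^{h+1}_j\le z\Big(\one_{\{j\in S\}}+\sum_iB_{ij}H^h_i\Big).
$$
The row sums of $B$ are also at most $a$, so $\sum_jH^{h+1}_j\le z|S|+az\sum_jH^h_j$. By induction and monotone convergence,
$$
\sum_j\Et\big[T_j(S)e^{\omega T_j}\big]\le\frac{z|S|}{1-az},
$$
which implies (i).

\subsection{Proof of (ii)}
In generation $h$ of $F_j$, the birth times of the points of type $i$ have mean measure $(B^h)_{ij}$ times the law of a sum of $h$ independent delays. Hence $\Et[T_j(S)]=Q(S,j)$, and these numbers add up to $\ell(S)$. By \eqref{Hq} and the inequalities of Minkowski and Markov, a sum of $h$ delays exceeds $\tau$ with probability at most $Ch^q\tau^{-q}$. Therefore
$$
\sum_j\Et[L_j(S,\tau)]\le C|S|\tau^{-q}\sum_{h\ge1}h^qa^h\le C|S|\tau^{-q}.
$$

\subsection{Proof of (iii)}
Let $y_j=\Et[T_j(S)^2]$, which is finite by (i), and let $x_j=Q(S,j)^2$. The variable $T_j(S)-\one_{\{j\in S\}}$ is compound Poisson, with variance $\sum_iB_{ij}y_i$. Thus $y=x+B^Ty$, so that $y=Q^Tx$ and $\one\cdot y=\ell\cdot x$.\qed

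\section{Proof of Lemma \ref{quad}}\label{appB}

To a partition $\pi$ of $[2k]$, attach the multigraph whose vertices are the blocks of $\pi$ and whose $l$-th edge, for $l\in[k]$, joins the blocks containing $2l-1$ and $2l$. Call $\pi$ \emph{connected} if this multigraph is. The Leonov--Shiryaev formula for cumulants of products (\cite{LS}, \cite[Theorem 2.3.2]{Br}) states that
\begin{equation}\label{LSf}
\kappa(X_{i_1}X_{i_2},\dots,X_{i_{2k-1}}X_{i_{2k}})=\sum_{\pi\text{ connected}}\ \prod_{A\in\pi}\kappa(X_{i_l}:l\in A).
\end{equation}
The $k$-th cumulant of $X\cdot MX$ is obtained by multiplying \eqref{LSf} by $\prod_{l\le k}M_{i_{2l-1}i_{2l}}$ and summing over all indices. As $X$ is centered, partitions containing a singleton contribute nothing.

We claim that any other connected $\pi$ contributes $O(m\prod_{A\in\pi}\chi_{|A|})$. Take absolute values, choose a spanning tree, and bound by a constant the entries of $M$ on the edges outside the tree. Let $A$ be a leaf. Exactly one of its indices still occurs in an entry of $M$. Summing over its other indices gives at most $\chi_{|A|}$, and summing then over this index gives at most $\max_i\sum_j|M_{ij}|$. This removes $A$ from the tree. We continue until one block $A$ is left, and the sum over its indices is at most $m\chi_{|A|}$. The claim follows.

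For $k\ge3$, the $k$-th cumulant of $m^{-1/2}X\cdot MX$ is therefore $O(m^{1-k/2})$, and tends to $0$. For $k=2$, the contributing partitions are the one with a single block and two pairings, so
$$
\operatorname{Var}(X\cdot MX)=2\tr(M\Sigma M\Sigma)+O(m\chi_4).
$$
Since $\|M\|\le\max_i\sum_j|M_{ij}|$ is bounded, we have $\|M\|_F=O(\sqrt m)$ and $\|M\Sigma-M\|_F\le\|M\|\,\|\Sigma-I\|_F=o(\sqrt m)$. Hence the variance is $2\tr M^2+o(m)$. Every cumulant of $m^{-1/2}(X\cdot MX-\E[X\cdot MX])$ thus converges to that of $\cN(0,2\nu)$, and the method of moments finishes the proof.\qed

\end{document}
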